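# A Short Proof of the Classification of Maxi-Consistent Attack Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

When do the extensions of a logic-based argumentation system correspond to the maximal consistent subsets of its knowledge base? For finite bases of classical propositional formulae, Vesic (2013) gave necessary conditions on the attack relation and settled the question for ten relations under six semantics. We give a short, self-contained proof of these conditions and of the whole classification. The positive cases follow from one stability argument used twice, first in the knowledge base and then in the base of an admissible set. The negative cases are all decided on one knowledge base with three formulae. There, a single obstruction replaces the separate treatments of symmetric relations, conflict-complete relations, and the union of rebut and direct undercut. It also repairs the original counterexample for that union. We use no earlier result about logic-based argumentation.

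## 1. Introduction

An inconsistent knowledge base can be handled by passing to its maximal consistent subsets. It can also be handled by building arguments from it and evaluating them in Dung's (1995) theory. When do the two methods agree? Cayrol (1995) proved that they do for *direct undercut* under stable semantics. Vesic (2013) studied the question systematically. He showed that agreement forces the attack relation to be conflict-dependent and prevents it from being valid, symmetric or conflict-complete. He also showed that exactly three of ten particular relations give agreement, each under stable, semi-stable and preferred semantics.

That proof treats the three successful relations separately. For two of them it imports a consistency theorem of Gorogiannis and Hunter (2011), and for one it also imports Cayrol's theorem. Further propositions turn consistency into the required bijection. The seven unsuccessful relations are handled by three different constructions.

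Our goal is to derive the same classification from two observations.

- Suppose attacks are aimed at single premises. Then an admissible set attacks no argument built from its own premises, so no such argument attacks it. It therefore lies inside every stable extension of the system built from those premises.
- Take a minimal conflict with three formulae, accept all arguments with at most one premise, and delete the arguments they attack. For each unsuccessful relation, the remaining attacks are symmetric. This yields a stable extension with an inconsistent base.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 derives the immediate necessary conditions. Section 5 proves the two observations, and Section 6 applies them to the particular relations. Section 7 compares the proof with earlier work.

## 2. Background on Argumentation

We work in classical propositional logic, with entailment $\vdash$ and equivalence $\equiv$. A *knowledge base* is a finite set $\Sigma$ of formulae. The set $\mathtt{MC}(\Sigma)$ of its maximal consistent subsets is never empty.

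**Definition 1** (Argument). *An argument is a pair $a=(\Phi,\alpha)$ in which $\Phi$ is consistent, $\Phi\vdash\alpha$, and no proper subset of $\Phi$ entails $\alpha$. We write $\mathtt{Supp}(a)=\Phi$ and $\mathtt{Conc}(a)=\alpha$.*

The set of arguments with support contained in $S$ is $\mathtt{Arg}(S)$. For a set $\mathcal E$ of arguments, $\mathtt{Base}(\mathcal E)$ is the union of their supports. If $S$ is finite and consistent, choosing a minimal subset that entails $\alpha$ shows that

$$S\vdash\alpha\iff\text{some argument in }\mathtt{Arg}(S)\text{ has conclusion }\alpha.\tag{1}$$

In particular, for $S,S'\in\mathtt{MC}(\Sigma)$,

$$\mathtt{Arg}(S)\subseteq\mathtt{Arg}(S')\implies S=S',\tag{2}$$

because $S'$ then entails every formula of $S$, so that $S\cup S'$ is consistent.

An *attack relation* $\mathcal R$ is a binary relation on the set of all arguments. Once $\mathcal R$ is fixed, $\mathcal F(\Sigma)$ denotes the argumentation system formed by $\mathtt{Arg}(\Sigma)$ and the restriction of $\mathcal R$ to it. A set attacks $b$ if one of its members does, and *defends* $b$ if it attacks every attacker of $b$ in the system.

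**Definition 2** (Semantics). *A set of arguments of a system is* conflict-free *if it attacks none of its members, and* admissible *if it also defends all of them. It is*

- complete ($c$) *if it is admissible and contains every argument it defends;*
- preferred ($p$) *if it is a maximal admissible set;*
- stable ($s$) *if it attacks exactly the arguments outside it;*
- semi-stable ($ss$) *if it is complete and its union with the set of arguments it attacks is maximal among complete sets;*
- grounded ($g$) *if it is a minimal complete set;*
- ideal ($i$) *if it is maximal among the admissible sets contained in all preferred sets.*

We write $\mathtt{Ext}_x(\mathcal F)$ for the set of extensions of $\mathcal F$ under semantics $x$. The only results we cite are the following standard facts, which hold for all abstract systems, finite or infinite.

- **(F1)** Stable extensions are preferred, and preferred extensions are complete (Dung, 1995).
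- **(F2)** If a stable extension exists, the stable and semi-stable extensions coincide (Caminada, 2006).
- **(F3)** There is a least complete extension, which is the unique grounded one (Dung, 1995). There is a unique ideal extension (Dung, Mancarella, & Toni, 2007).

## 3. Stating the Problem

**Definition 3** ($\mathtt{MC}\leftrightarrow\mathtt{Ext}$). *A relation $\mathcal R$ satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ if, for every knowledge base $\Sigma$, the function $\mathtt{Arg}$ maps $\mathtt{MC}(\Sigma)$ bijectively onto $\mathtt{Ext}_x(\mathcal F(\Sigma))$.*

Injectivity always holds by (2), so the condition amounts to

$$\mathtt{Ext}_x(\mathcal F(\Sigma))=\{\mathtt{Arg}(S)\mid S\in\mathtt{MC}(\Sigma)\}.$$

**Definition 4** (Properties of attack relations). *A relation $\mathcal R$ is*

- conflict-dependent *if $\mathtt{Supp}(a)\cup\mathtt{Supp}(b)$ is inconsistent whenever $a\mathcal Rb$;*
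- valid *if every conflict-free set of arguments has a consistent base;*
- conflict-complete *if, for every partition of a minimal inconsistent set into non-empty parts $C_1,C_2$, each argument with support $C_1$ is attacked by some argument with support $C_2$.*

Vesic's wording of conflict-completeness also ranges over overlapping $C_1,C_2$. It implies the property above, so excluding ours excludes his.

**Definition 5** (Ten attack relations). *Each row gives the condition under which $a$ attacks $b$.*

| Relation | Name | Condition |
|---|---|---|
| $\mathcal R_{du}$ | direct undercut | $\mathtt{Conc}(a)\equiv\neg\varphi$ for some $\varphi\in\mathtt{Supp}(b)$ |
| $\mathcal R_{dd}$ | direct defeat | $\mathtt{Conc}(a)\vdash\neg\varphi$ for some $\varphi\in\mathtt{Supp}(b)$ |
| $\mathcal R_{ba}$ | big argument attack | $\mathtt{Supp}(a)\vdash\neg\varphi$ for some $\varphi\in\mathtt{Supp}(b)$ |
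| $\mathcal R_{cu}$ | canonical undercut | $\mathtt{Conc}(a)\equiv\neg\bigwedge\mathtt{Supp}(b)$ |
| $\mathcal R_{u}$ | undercut | $\mathtt{Conc}(a)\equiv\neg\bigwedge\Phi$ for some $\Phi\subseteq\mathtt{Supp}(b)$ |
| $\mathcal R_{d}$ | defeat | $\mathtt{Conc}(a)\vdash\neg\bigwedge\mathtt{Supp}(b)$ |
| $\mathcal R_{c}$ | conflicting attack | $\mathtt{Supp}(a)\cup\mathtt{Supp}(b)\vdash\bot$ |
| $\mathcal R_{r}$ | rebut | $\mathtt{Conc}(a)\equiv\neg\mathtt{Conc}(b)$ |
| $\mathcal R_{dr}$ | defeating rebut | $\mathtt{Conc}(a)\vdash\neg\mathtt{Conc}(b)$ |
| $\mathcal R_{rdu}$ | rebut + direct undercut | $a\mathcal R_rb$ or $a\mathcal R_{du}b$ |

The following theorem collects Vesic's main results.

**Theorem 1.** *Let $x\in\{s,ss,p,c,g,i\}$.*

1. *If an attack relation $\mathcal R$ satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$, then $x\in\{s,ss,p\}$ and $\mathcal R$ is conflict-dependent. Moreover, $\mathcal R$ is not valid, not symmetric and not conflict-complete, and we have $\mathcal R_{cu}\not\subseteq\mathcal R$ and $\mathcal R\not\subseteq\mathcal R_{dr}$.*
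2. *A relation from Definition 5 satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ if and only if it is $\mathcal R_{du}$, $\mathcal R_{dd}$ or $\mathcal R_{ba}$, and $x\in\{s,ss,p\}$.*

Part 1 is slightly stronger than the original statements. Vesic excludes complete semantics under an additional hypothesis on $\mathcal R$ (his Proposition 8), and excludes subrelations of $\mathcal R_{dr}$ for stable semantics only (his Proposition 13).

## 4. First Consequences of (MC↔Ext)

For the rest of the paper, fix two distinct atoms $u,v$ and put

$$\Delta=\{u,\ v,\ \neg(u\wedge v)\},\qquad \mathcal T=\{a\in\mathtt{Arg}(\Delta)\mid |\mathtt{Supp}(a)|\le1\}.$$

The set $\Delta$ is inconsistent, and $\mathtt{MC}(\Delta)$ consists of its three two-element subsets. For each $\varphi\in\Delta$ we have $(\{\varphi\},\varphi)\in\mathcal T$, so $\mathtt{Base}(\mathcal T)=\Delta$.

**Proposition 1.** *Let $x$ be any semantics whose extensions are conflict-free, and let $\mathcal R$ satisfy $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$. Then $\mathcal R$ is conflict-dependent. Consequently, no argument attacks itself, $\mathcal T$ is conflict-free, and $\mathcal R$ is not valid.*

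*Proof.* If $\Sigma=\mathtt{Supp}(a)\cup\mathtt{Supp}(b)$ is consistent, then $\mathtt{Arg}(\Sigma)$ is an extension of $\mathcal F(\Sigma)$ containing $a$ and $b$. Hence $a$ does not attack $b$. This applies when $a=b$ and when $a,b\in\mathcal T$. The set $\mathcal T$ then witnesses that $\mathcal R$ is not valid. □

The base $\Delta$ also rules out three semantics and all subrelations of defeating rebut.

**Proposition 2.** *Let $x\in\{s,ss,p,c,g,i\}$ and let $\mathcal R$ satisfy $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$. Then $x\in\{s,ss,p\}$ and $\mathcal R\not\subseteq\mathcal R_{dr}$.*

*Proof.* By (2), the $x$-extensions of $\mathcal F(\Delta)$ are three pairwise incomparable sets. None of them is least, so (F3) excludes $c$, $g$ and $i$.

Every member of $\mathtt{MC}(\Delta)$ entails $u\vee v$, so no argument in $\mathtt{Arg}(\Delta)$ has a conclusion entailing $\neg(u\vee v)$. If $\mathcal R\subseteq\mathcal R_{dr}$, then $(\{u\},u\vee v)$ is unattacked and belongs to every complete extension. But it does not belong to the $x$-extension $\mathtt{Arg}(\Delta\setminus\{u\})$, which is complete by (F1) or by definition. □

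## 5. Two Classes of Attack Relations

### 5.1 A Class Falsifying (MC↔Ext)

Given $\mathcal R$, let

$$\mathcal N=\{b\in\mathtt{Arg}(\Delta)\mid \mathcal T\text{ does not attack }b\}.$$

All remaining negative statements come from the next proposition.

**Proposition 3.** *If the restriction of $\mathcal R$ to $\mathcal N$ is symmetric, then $\mathcal R$ falsifies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ for every $x\in\{s,ss,p\}$.*

*Proof.* Suppose $\mathcal R$ satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$. By Proposition 1, $\mathcal T$ is conflict-free, so $\mathcal T\subseteq\mathcal N$. The union of a chain of conflict-free sets is conflict-free, so Zorn's lemma extends $\mathcal T$ to a maximal conflict-free subset $\mathcal E$ of $\mathcal N$.

Let $b\in\mathtt{Arg}(\Delta)\setminus\mathcal E$. If $b\notin\mathcal N$, then $\mathcal T\subseteq\mathcal E$ attacks $b$. If $b\in\mathcal N$, then, as $b$ does not attack itself, maximality gives an attack between $b$ and a member of $\mathcal E$. By symmetry, $\mathcal E$ attacks $b$.

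So $\mathcal E$ is stable in $\mathcal F(\Delta)$, and is an $x$-extension by (F1) and (F2). But $\mathtt{Base}(\mathcal E)=\Delta$ is inconsistent, so $\mathcal E$ is not $\mathtt{Arg}(S)$ for any consistent $S$. □

### 5.2 A Class Satisfying (MC↔Ext)

The first three relations of Definition 5 have a common form.

**Definition 6** (Premise-directed). *A relation $\mathcal R$ is* premise-directed *if there is a relation "$a$ hits $\varphi$" between arguments and formulae such that $a\mathcal Rb$ holds exactly when $a$ hits a member of $\mathtt{Supp}(b)$, and*

$$\mathtt{Conc}(a)=\neg\varphi\implies a\text{ hits }\varphi\implies\mathtt{Supp}(a)\vdash\neg\varphi.\tag{3}$$

A set of arguments hits $\varphi$ if one of its members does.

**Proposition 4.** *Every premise-directed relation satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ for every $x\in\{s,ss,p\}$.*

*Proof.* Let $\Gamma$ be any knowledge base and let $S\in\mathtt{MC}(\Gamma)$. For $\varphi\in\Gamma$,

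$$\mathtt{Arg}(S)\text{ hits }\varphi\iff S\vdash\neg\varphi\iff\varphi\notin S.$$

The first equivalence follows from (1) and (3), and the second from maximal consistency. So in $\mathcal F(\Gamma)$, the set $\mathtt{Arg}(S)$ attacks exactly the arguments whose support is not contained in $S$. That is,

$$\mathtt{Arg}(S)\text{ is stable in }\mathcal F(\Gamma).\tag{4}$$

Now let $\mathcal E$ be a preferred extension of $\mathcal F(\Sigma)$. Take $\Gamma=\mathtt{Base}(\mathcal E)\subseteq\Sigma$ and any $S\in\mathtt{MC}(\Gamma)$. Being conflict-free, $\mathcal E$ hits no formula of $\Gamma$, so it attacks no member of $\mathtt{Arg}(S)$. Since $\mathcal E$ defends its members, $\mathtt{Arg}(S)$ attacks no member of $\mathcal E$. As $\mathcal E\subseteq\mathtt{Arg}(\Gamma)$, (4) gives $\mathcal E\subseteq\mathtt{Arg}(S)$.

Extend $S$ to $S'\in\mathtt{MC}(\Sigma)$. The set $\mathtt{Arg}(S')$ contains $\mathcal E$ and is admissible in $\mathcal F(\Sigma)$ by (4), so it equals $\mathcal E$. Together with (4) and (F1), this shows

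$$\mathtt{Ext}_p(\mathcal F(\Sigma))\subseteq\{\mathtt{Arg}(S')\mid S'\in\mathtt{MC}(\Sigma)\}\subseteq\mathtt{Ext}_s(\mathcal F(\Sigma))\subseteq\mathtt{Ext}_p(\mathcal F(\Sigma)).$$

These sets are therefore equal. They are non-empty, so by (F2) they also equal $\mathtt{Ext}_{ss}(\mathcal F(\Sigma))$. □

## 6. The Ten Attack Relations and (MC↔Ext)

It remains to place each relation in one of the two classes.

*Proof of Theorem 1.* By Proposition 2, we may assume $x\in\{s,ss,p\}$. We first check that $\mathcal R$ is symmetric on $\mathcal N$, and hence is excluded by Proposition 3, in three cases.

**(a) $\mathcal R$ is symmetric.** There is nothing to check.

**(b) $\mathcal R$ is conflict-complete or contains $\mathcal R_{cu}$.** An argument $b\in\mathtt{Arg}(\Delta)\setminus\mathcal T$ has support $\Delta\setminus\{\varphi\}$ for some $\varphi\in\Delta$. It is attacked from $\mathtt{Arg}(\{\varphi\})\subseteq\mathcal T$, either by conflict-completeness or by (1) applied to $\varphi\vdash\neg\bigwedge\mathtt{Supp}(b)$. So $\mathcal N\subseteq\mathcal T$. By the definition of $\mathcal N$, there is then no attack within $\mathcal N$.

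**(c) $\mathcal R=\mathcal R_{rdu}$.** An argument that directly undercuts a member of $\mathtt{Arg}(\Delta)$ has a conclusion equivalent to $\neg\varphi$ for some $\varphi\in\Delta$. It is rebutted by $(\{\varphi\},\varphi)\in\mathcal T$, so it lies outside $\mathcal N$. Thus $\mathcal R$ coincides on $\mathcal N$ with the symmetric relation $\mathcal R_r$.

Part 1 follows from (a), (b) and Propositions 1 and 2.

For part 2, case (a) excludes $\mathcal R_r$ and $\mathcal R_{dr}$. Case (b) excludes $\mathcal R_{cu}$, $\mathcal R_u$, $\mathcal R_d$ and $\mathcal R_c$, which all contain $\mathcal R_{cu}$. Case (c) excludes $\mathcal R_{rdu}$. Finally, $\mathcal R_{du}$, $\mathcal R_{dd}$ and $\mathcal R_{ba}$ are premise-directed, with "$a$ hits $\varphi$" meaning respectively

$$\mathtt{Conc}(a)\equiv\neg\varphi,\qquad\mathtt{Conc}(a)\vdash\neg\varphi,\qquad\mathtt{Supp}(a)\vdash\neg\varphi.$$

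Proposition 4 applies to all three. □

Case (c) also fills a gap in the original proof, as the following example shows.

**Example 1.** For $\mathcal R_{rdu}$, the proof of Vesic's Proposition 17 uses the base $\{u,\ u\to v,\ \neg v\}$. It proposes as a stable extension the set of all arguments whose conclusion is equivalent to none of $\neg u$, $\neg(u\to v)$ and $v$. That set contains both

$$(\{u,\ u\to v\},\ u\wedge v)\qquad\text{and}\qquad(\{\neg v\},\ \neg(u\wedge v)).$$

These rebut each other, so the set is not conflict-free. A choice has to be made within such pairs, and the maximal conflict-free set in Proposition 3 makes it.

## 7. Discussion and Related Work

The definitions and the classification are due to Vesic (2013). We describe what is inherited and what is simplified in each half of the proof.

**(I) The positive half.** Statement (4) goes back to Cayrol (1995) for direct undercut, and Vesic proves it for the other two relations. The closest precedent for the rest of Proposition 4 is the proof of his Proposition 16. It picks a minimal conflict in the base of a preferred extension, builds an attacker from that conflict, and observes that any counter-attack would strike the extension itself. We use the same observation about counter-attacks. His argument yields consistency of the base, from which his Propositions 5 and 6 and Corollary 5 recover the bijection.

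Our simplification is to apply (4) a second time, to $\mathtt{Base}(\mathcal E)$. This gives the inclusion $\mathcal E\subseteq\mathtt{Arg}(S)$ directly. It needs no minimal conflict, no second construction of an attacker and no separate consistency theorem, and it covers the three relations at once. Describing attacks through individual premises, as Definition 6 does, is familiar from assumption-based argumentation (Bondarenko, Dung, Kowalski, & Toni, 1997) and from the pointed settings of Borg and Straßer (2018).

**(II) The negative half.** Amgoud and Besnard (2009) observed that symmetric attacks cope badly with minimal conflicts of three or more formulae. It is also well known that maximal conflict-free sets are stable in symmetric systems without self-attacks (Coste-Marquis, Devred, & Marquis, 2005). Vesic uses this fact in his Proposition 10, and uses the analogue of $\mathcal T$ in his Proposition 11.

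Our simplification is to require symmetry only on $\mathcal N$. Those two propositions and the case of $\mathcal R_{rdu}$ then become instances of one statement. For complete semantics, the existence of a least extension replaces his construction and verification of an additional complete extension.

Later work extends the link between extensions and maximal consistent subsets to sequent-based argumentation (Arieli, Borg, & Straßer, 2018, 2021) and to contrapositive assumption-based frameworks (Heyninck & Arieli, 2020). These papers allow more general logics and use different notions of argument. We do not claim to reprove their results, and we know of no later proof of the whole of Theorem 1.

Vesic also asks for conditions that are both necessary and sufficient for an arbitrary attack relation to satisfy $(\mathtt{MC}\leftrightarrow\mathtt{Ext})$. Proposition 3 gives a necessary condition and Proposition 4 a sufficient one, but we do not settle that question.
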